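\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}_K}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Epl}{\mathcal{E}_{\mathrm{pl}}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\title{Obtaining fairness below the cost of optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Data can be made fair by transforming them until their distribution no longer depends on a protected attribute. How much accuracy must be lost when this repair is chosen without seeing the labels? For $K$-Lipschitz class probabilities, del Barrio, Gamboa, Gordaliza and Loubes bounded the loss by $2\sqrt2\,KV$, where $V^2$ is the cost of moving the two groups to their Wasserstein barycenter. We show that neither the order of this bound nor the barycenter repair is optimal. A repair that mixes displacements of many lengths loses at most $(1+o(1))KV/\log_2(1/\delta)$ as the total variation distance $\delta$ between the groups tends to zero. This holds in any dimension and needs no regularity of the distributions, and no repair achieves a constant smaller than $1$. A separate additive term accounts for any direct dependence of the label on the protected attribute. We also find the worst-case loss up to universal factors for all values of the parameters, its exact asymptotics in regular models, and the corresponding sharp bound for partial repair.
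\vskip .2in
\noindent{\bf Keywords:} Fair classification, Data repair, Optimal Transport, Minimax excess risk.

\section{Introduction}
Decisions on credit, employment or health are increasingly delegated to rules learnt from data, and these rules inherit the imbalances of the data. One safeguard is to repair the covariates before releasing them, so that they become independent of the protected attribute. Every classifier trained afterwards then satisfies Statistical Parity. The party that repairs the data often does not know which label will be predicted, so one repair has to serve many tasks.

Repairs by transport to a common distribution were proposed in \cite{FFMSV} and \cite{JL}; see also \cite{DHPRZ}. Del Barrio, Gamboa, Gordaliza and Loubes \cite{BGGL} justified them by bounding the excess classification risk by a Wasserstein cost, which is smallest at the barycenter. Related guarantees control the loss by the mean displacement of the data \cite{MOW} or by a total variation distance \cite{Far}. All the general guarantees that we know for a repair that ignores the labels are linear in such a distance.

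More is known when the task is given. The price of Statistical Parity is then described by barycenters of the distributions of the Bayes scores, both in regression \cite{CDHOP,LLR} and in classification \cite{GSC,XYZ}. There are also representations fitted to the task \cite{AD,SLS}, and those of \cite{AD} attain this price. These constructions use the label, so they do not apply to the problem of \cite{BGGL}.
\vskip .1in
Here we determine the minimax loss of a repair over all Lipschitz tasks. With the notation of the abstract, the bound $2\sqrt2\,KV$ is replaced by
\[
(1+o(1))\,\frac{KV}{\log_2(1/\delta)},
\]
and we prove a matching lower bound, constant included. The gain requires a new repair: in translation models, the barycenter is worse than the optimum by a factor of order $\log(1/\delta)$.

The reason is the following. To shift a population by $W$, one may move everybody by $W$, or move a fraction $W/r$ of it by $r$, for any $r$ between $W$ and $W/\delta$. For each $r$, some task makes this cost about $KW$. However, a task can do so only where its class probability is at distance about $Kr$ from $1/2$, and at a given point this singles out one scale. Sharing the transport among all scales therefore divides the loss by their number.

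Several ingredients are borrowed. The correspondence between couplings and signals independent of a protected attribute is due to Strack and Yang \cite{SY}. Our chains are a version of the path decomposition of flows \cite{FF}. The principle that a Lipschitz function misbehaves at few scales is familiar from quantitative differentiation \cite{Dor}. The sharp constant comes from a chessboard estimate of the kind obtained by reflection positivity in \cite{GLL,GR}, for which we give a direct proof.
\vskip .1in
Section~\ref{s:cost} defines the loss of a repair and recalls the bound of \cite{BGGL}. Section~\ref{s:coupling} constructs the multiscale coupling. Section~\ref{s:repair} contains the main results, on total and then partial repair. Section~\ref{s:comp} discusses computation and an example. All proofs are gathered in the Appendix.

\section{Cost of fairness using excess risk assessment}\label{s:cost}
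Let $X\in\R^d$ be the covariates, $Y\in\{0,1\}$ the label and $S\in\{0,1\}$ the protected attribute. Write
\[
\pi_s=\p(S=s),\qquad \mu_s=\LL(X\mid S=s),\qquad \eta_s(x)=\p(Y=1\mid X=x,S=s).
\]
The group $S=0$ is the minority, so $0<\pi_0\le\pi_1$. The laws $\mu_0,\mu_1$ have finite second moments and, unless stated otherwise, are distinct. With $W_p$ the Wasserstein distance of order $p$, set
\[
W=W_2(\mu_0,\mu_1),\qquad W_1=W_1(\mu_0,\mu_1),\qquad \delta=d_{TV}(\mu_0,\mu_1)\in(0,1],
\]
\[
V^2=\min_\nu\sum_s\pi_sW_2^2(\mu_s,\nu)=\pi_0\pi_1W^2 .
\]

A \emph{repair} is a variable $\tilde X$, with values in a standard Borel space, computed from $(X,S)$ and independent randomness. The mechanism may depend on the law of $(X,S)$, but not on the label. The repair is \emph{total} if $\tilde X$ is independent of $S$. Denoting by $R_B(\cdot)$ the smallest probability of error in predicting $Y$ from the given variables, its loss is
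\[
\EE(\tilde X)=R_B(\tilde X)-R_B(X,S).
\]
If $\tilde X\in\R^d$, one may also feed it to the Bayes rule $g_B(x,s)=\one_{\eta_s(x)>1/2}$, which gives the plug-in loss
\[
\Epl(\tilde X)=\p(g_B(\tilde X,S)\ne Y)-R_B(X,S).
\]

Let $\FF$ be the set of $K$-Lipschitz functions from $\R^d$ to $[0,1]$. For $\eta_0,\eta_1\in\FF$ and optimal transport maps from each $\mu_s$ to a law $\nu$, the proof of \cite[Theorem 4.3]{BGGL} shows that
\begin{equation}\label{eq:old}
\Epl(\tilde X)\le2\sqrt2\,K\Big(\sum_s\pi_sW_2^2(\mu_s,\nu)\Big)^{1/2}.
\end{equation}
The right side equals $2\sqrt2\,KV$ at the barycenter. That theorem is stated for $\EE$, and this follows when $\eta_0=\eta_1$, since then $\EE\le\Epl$. Otherwise a further term is needed: if $\mu_0=\mu_1$ and $Y=S$, then $V=0$, yet every total repair has $\EE=\pi_0$. We shall therefore bound $\Epl$ under the Lipschitz assumption of \cite{BGGL}, and bound $\EE$ for an arbitrary label with the additional term
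\[
\Delta=2\inf_{\eta\in\FF}\E|\eta_S(X)-\eta(X)|.
\]
This term vanishes if $\eta_0=\eta_1\in\FF$, and it is at most $2\pi_0\int|\eta_0-\eta_1|\,d\mu_0$ if $\eta_1\in\FF$.

\begin{definition}
The \emph{worst-case loss} of a repair is the supremum of $\EE(\tilde X)$ over all labels with $\eta_0=\eta_1\in\FF$. The \emph{minimax loss} $\MM=\MM(\mu_0,\mu_1)$ is its infimum over all total repairs.
\end{definition}

\section{Removing disparate impact using multiscale couplings}\label{s:coupling}
\subsection{Couplings as a model for data repair}
Each coupling $\gamma\in\Pi(\mu_0,\mu_1)$ defines a total repair, which we call its \emph{pair repair}. An individual with $S=0$ and $X=x$ draws $y$ from $\gamma(\cdot\mid x)$. An individual with $S=1$ and $X=y$ draws $x$ from $\gamma(\cdot\mid y)$. In both cases $\tilde X=(x,y)$ is released.

To express its loss, put
\[
\phi(u,v)=\pi_0|u|+\pi_1|v|-|\pi_0u+\pi_1v|=2\min(\pi_0|u|,\pi_1|v|)\,\one_{uv<0}.
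\]
This function is positively homogeneous and satisfies
\begin{gather}
\phi(u,v)\le2\pi_0|u|\one_{uv\le0},\qquad \phi(u,v)\le2\pi_0\pi_1|u-v|,\label{eq:phi1}\\
|\phi(u,v)-\phi(u',v')|\le2\pi_0|u-u'|+2\pi_1|v-v'|.\label{eq:phi2}
\end{gather}
For a finite measure $\gamma$ on $\R^d\times\R^d$, let
\[
\Phi(\gamma)=\sup_{f:\ \frac12+f\in\FF}\int\phi(f(x),f(y))\,d\gamma(x,y).
\]
The next lemma adapts the correspondence of \cite{SY} to our loss.

\begin{lem}\label{lem:red}
(i) The pair repair of $\gamma\in\Pi(\mu_0,\mu_1)$ has worst-case loss $\Phi(\gamma)$. For every label, it satisfies $\EE(\tilde X)\le\Delta+\Phi(\gamma)$.

(ii) Suppose that the laws of a repair given $S=0$ and $S=1$ are within $\tau$ in total variation. Then its worst-case loss is at least $\Phi(\gamma)$ for some $\gamma$ of mass at least $1-\tau$ whose marginals are bounded by $\mu_0$ and $\mu_1$.

In particular, $\MM=\inf_{\gamma\in\Pi(\mu_0,\mu_1)}\Phi(\gamma)$.
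\end{lem}

By \eqref{eq:phi1}, couplings that are optimal for $W_1$ and for $d_{TV}$ give the linear bounds
\begin{equation}\label{eq:linear}
\MM\le2\pi_0\pi_1KW_1\le KV,\qquad \MM\le\pi_0\delta .
\end{equation}
These are the analogues, in our setting, of the guarantees in \cite{BGGL,MOW} and in \cite{Far}.

\subsection{Chains and multiscale couplings}
Let $\omega=\mu_0\wedge\mu_1$ be the common part of the two laws. The remainders $\alpha=\mu_0-\omega$ and $\beta=\mu_1-\omega$ have mass $\delta$. Any coupling carries $\alpha$ to $\beta$ along chains whose intermediate points are supplied by $\omega$. Below, $\delta_x$ with a subscript is a Dirac mass.

\begin{lem}\label{lem:chain}
For every $\gamma\in\Pi(\mu_0,\mu_1)$ there is a measure $\Lambda$ of mass $\delta$ on finite sequences $(x_0,\dots,x_n)$, $n\ge1$, whose images under $x_0$ and $x_n$ are $\alpha$ and $\beta$, and such that
\[
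\int\sum_{0<i<n}\delta_{x_i}\,d\Lambda\le\omega,\qquad \int\sum_{i=1}^n\delta_{(x_{i-1},x_i)}\,d\Lambda\le\gamma .
\]
\end{lem}

For a chain, set $d_i=\|x_i-x_{i-1}\|$, $t_i=d_1+\dots+d_i$ and $\ell=t_n$. Let $\rho(t)=\max\{i:t_i\le t\}$ for $t\ge0$, and $\rho(t)=0$ for $t<0$.

\begin{definition}
Let $0<a<b$. For each chain, draw $r$ with density $1/(r\ln(b/a))$ on $[a,b]$, and then $U$ uniformly on $[0,r]$. Retain the indices $\rho(U+kr)$, $k\in\Z$, which include $0$ and $n$. The \emph{multiscale coupling} $\gamma_{a,b}$ sends each retained point except the last to the next retained point. It leaves in place the part of $\omega$ not used by retained intermediate points.
\end{definition}

Let $\iota\le\omega$ be the measure of the retained intermediate points, integrated over $\Lambda$, $r$ and $U$. The marginals of $\gamma_{a,b}$ are $\alpha+\iota+(\omega-\iota)=\mu_0$ and $\beta+\iota+(\omega-\iota)=\mu_1$. Averaging over $U$ shows that, for any cost $c\ge0$ vanishing on the diagonal,
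\begin{equation}\label{eq:rep}
\int c\,d\gamma_{a,b}=\frac1{\ln(b/a)}\int\left[\int_a^b\!\int_\R c(x_{\rho(t)},x_{\rho(t+r)})\,dt\,\frac{dr}{r^2}\right]d\Lambda .
\end{equation}

The kernel $r^{-2}$ leads to a one-dimensional variational constant. Put
\[
I(h)=\iint_{s<t}\frac{\phi(h(s),h(t))}{(t-s)^2}\,ds\,dt,\qquad c_\pi=\sup_hI(h),
\]
where $h$ ranges over the $1$-Lipschitz functions on $\R$ that vanish outside $[0,1]$.

\begin{lem}\label{lem:const}
We have $\pi_0\ln2\le c_\pi\le\min\{2\pi_0,\sqrt{\pi_0\pi_1}\,\ln2\}$. In particular, $c_\pi=\frac12\ln2$ when $\pi_0=\pi_1$.
\end{lem}

\begin{theo}\label{theo:coupling}
Let $\gamma\in\Pi(\mu_0,\mu_1)$ and $m_p=\int\|x-y\|^pd\gamma$. Then $\int\|x-y\|\,d\gamma_{a,b}\le m_1$, and for every $1$-Lipschitz $f:\R^d\to\R$,
\begin{align}
\int|f(x)|\one_{f(x)f(y)\le0}\,d\gamma_{a,b}&\le\frac{m_1+m_2/(2a)+\delta b/4}{\ln(b/a)},\label{eq:one}\\
\int\phi(f(x),f(y))\,d\gamma_{a,b}&\le\frac{c_\pi(m_1+4\delta b)+m_2/a}{\ln(b/a)}.\label{eq:two}
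\end{align}
\end{theo}

\section{Full and Partial Repair with multiscale couplings}\label{s:repair}
\subsection{Total repair}
We begin with the quantity bounded in \eqref{eq:old}. Let $\vartheta(t)=\min\{1,2/\ln(2/t)\}$ for $0<t\le1$, and $\vartheta(0)=0$.

\begin{theo}\label{theo:plug}
For every law $\nu$ on $\R^d$ with finite second moment, there is a total repair $\tilde X\sim\nu$ such that, for all $K>0$ and all $\eta_0,\eta_1\in\FF$,
\[
\Epl(\tilde X)\le2K\sum_s\pi_s\,W_2(\mu_s,\nu)\,\vartheta\big(d_{TV}(\mu_s,\nu)\big).
\]
In particular, the choice $\nu=\mu_1$ gives
\[
\Epl(\tilde X)\le2\pi_0KW\vartheta(\delta)\le KV\min\Big\{2,\ \frac4{\ln(2/\delta)}\Big\}.
\]
For an arbitrary label, the same bounds hold for $\EE(\tilde X)-\Delta$.
\end{theo}

This improves \eqref{eq:old} for every target $\nu$, and it improves the best value of \eqref{eq:old} by an unbounded factor as $\delta\to0$. Releasing the pair yields the optimal constant.

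\begin{theo}\label{theo:sharp}
Let $\delta<1$ and $L=\ln(1/\delta)$. Take $\gamma$ optimal for $W_2$, $a=LW$ and $b=W/(L\delta)$. For every $K>0$ and every label, the pair repair of $\gamma_{a,b}$ satisfies
\begin{equation}\label{eq:main}
\EE(\tilde X)\le\Delta+KV\min\Big\{1,\ \frac{L+9}{L-2\ln L}\cdot\frac1{\log_2(1/\delta)}\Big\}.
\end{equation}
\end{theo}

The factor $(L+9)/(L-2\ln L)$ depends on $\delta$ alone and tends to $1$ as $\delta\to0$. Neither repair requires knowledge of $K$.

We turn to lower bounds, which apply to all repairs. The first shows that Theorem~\ref{theo:plug} and the bound $\pi_0\delta$ together give the right order over the whole range of the parameters.

\begin{theo}\label{theo:order}
Fix $d$, $\pi_0$, $K$, $W>0$ and $\delta\in(0,1]$. With the supremum taken over all pairs $(\mu_0,\mu_1)$ at these two distances,
\[
\frac{\pi_0}{192}\min\Big\{\delta,\frac{KW}{\ln(2/\delta)}\Big\}\le\sup\MM(\mu_0,\mu_1)\le4\pi_0\min\Big\{\delta,\frac{KW}{\ln(2/\delta)}\Big\}.
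\]
\end{theo}

The second gives the exact asymptotic loss within individual models.

\begin{theo}\label{theo:exact}
Fix $d$, $\pi_0$ and $K$. Consider a sequence of pairs $(\mu_0,\mu_1)$ of one of the following kinds.
\begin{itemize}
\item[\textbf{(A)}] The law $\mu_0$ is fixed and has a density of bounded variation, and $\mu_1$ is its translate by a vector $\theta\to0$.
\item[\textbf{(B)}] Both laws are supported on a fixed convex body $\Omega$, and $\delta\to0$. For a fixed $\kappa>0$, both dominate $\kappa$ times the uniform law on $\Omega$, and $W_1\ge\kappa\delta$.
\end{itemize}
Then
\[
\MM=(c_\pi+o(1))\,\frac{KW_1}{\ln(1/\delta)} .
\]
In case \textbf{(A)}, the repair of Theorem~\ref{theo:sharp} attains this value, while the barycenter repair has worst-case loss at least $\pi_0KW_1/2$ whenever $KW_1\le1$.
\end{theo}

In case \textbf{(A)} with $\pi_0=\pi_1$, we have $W_1=W=2V$, so
\[
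\MM\sim\frac{KV}{\log_2(1/\delta)} .
\]
Hence the leading constant in \eqref{eq:main} cannot be lowered. Case \textbf{(B)} covers any one-parameter family of densities on $\Omega$ that is uniformly bounded away from zero and has a nonzero derivative in $L^1$ at $\mu_0$. For unequal weights we do not know a closed form for $c_\pi$; Lemma~\ref{lem:const} locates it within a factor $2/\ln2$.

\begin{remark}
Without regularity, $W$ cannot be replaced by $W_1$ in the logarithmic bounds. Give two points at distance $1/K$ the weights $(\frac12,\frac12)$ under $\mu_0$ and $(\frac12-\delta,\frac12+\delta)$ under $\mu_1$. Every coupling moves a mass at least $\delta$, and $f=\pm\frac12$ gives $\MM=\pi_0\delta=\pi_0KW_1$.
\end{remark}

\begin{remark}
The first bound of Theorem~\ref{theo:plug} holds, with the same proof, for any finite number of groups. Define $V^2$ as the barycenter cost. Gluing the optimal couplings to the barycenter gives $\sum_{s,t}\pi_s\pi_tW_2^2(\mu_s,\mu_t)\le2V^2$. Some choice $\nu=\mu_t$ therefore yields $\Epl\le2\sqrt2\,KV\vartheta(\delta)$, where $\delta$ is the largest total variation distance between two groups.
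\end{remark}

\subsection{Partial repair}
The Random Repair of \cite{BGGL} modifies each individual only with probability $\lambda$. Combined with the multiscale coupling, it is asymptotically optimal in the worst case. Let $\tilde X_\lambda$ be the pair of Theorem~\ref{theo:sharp} with probability $\lambda$, and $(X,X)$ otherwise, the choice being independent of all other variables.

\begin{theo}\label{theo:partial}
Let $\lambda\in(0,1]$. The laws of $\tilde X_\lambda$ in the two groups are at total variation distance $(1-\lambda)\delta$, and \eqref{eq:main} holds for $\tilde X_\lambda$ with $\lambda KV$ in place of $KV$.

Conversely, let $\pi_0=\pi_1$, and let $\mu_0,\mu_1$ be uniform on $[0,1]$ and $[\delta,1+\delta]$. For fixed $K$ and $\lambda$, every repair whose two conditional laws are within $(1-\lambda)\delta$ has worst-case loss at least $(1-o(1))\lambda KV/\log_2(1/\delta)$ as $\delta\to0$.
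\end{theo}

\section{Computation and comparison of the repairs}\label{s:comp}
\subsection{Computational aspects}
Suppose both laws are supported on the same $N$ points. The transportation problem has a solution $\gamma$ with at most $2N-1$ nonzero entries. Decomposing this flow into paths and cycles \cite{FF} and discarding the cycles gives at most $3N$ weighted chains with the properties in Lemma~\ref{lem:chain}. By \eqref{eq:rep}, a chain of unit weight sends from $x_i$ to $x_j$, $i<j$, the mass
\[
\frac1{\ln(b/a)}\int_{\rho^{-1}(i)}\int_{\rho^{-1}(j)}\frac{\one_{a\le t-s\le b}}{(t-s)^2}\,dt\,ds,
\]
an elementary integral over two intervals. So the only optimization needed is one transportation problem.

The logarithmic gain depends on the overlap of the groups. Empirical measures with disjoint supports have $\delta=1$, and we do not treat the estimation of the repair from a sample.

\subsection{Application to an explicit example}
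Take $K=1$, $\pi_0=\pi_1$, and the uniform laws of Theorem~\ref{theo:partial}, so that $W=\delta$. The chains are the progressions of step $\delta$ from $[0,\delta]$ to $[1,1+\delta]$. As $\delta\to0$, the worst-case losses compare as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Guarantee \eqref{eq:old} & $\sqrt2\,\delta$\\
Barycenter repair & between $\delta/4$ and $\delta/2$\\
Pair repair leaving $\omega$ in place & $\sim\delta/2$\\
Multiscale repair, and minimax loss & $\sim\delta/(2\log_2(1/\delta))$\\
\bottomrule
\end{tabular}
\end{center}
The second and fourth lines follow from \eqref{eq:phi1} and Theorem~\ref{theo:exact}. For the third, take $f(x)=x-\frac12$ clipped to $[-\frac12,\frac12]$. These comparisons concern the worst label for each repair; for a particular label the barycenter may do better.

\section{Appendix}
For $k\in\{0,1\}$, put $Q_k(u)=|u|-(2k-1)u$. This function is nonnegative and $2$-Lipschitz, and $\min_k\{\pi_0Q_k(u)+\pi_1Q_k(v)\}=\phi(u,v)$. If a prediction $\hat Y$ is computed from $(X,S)$ and independent randomness, conditioning on these gives
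\begin{equation}\label{eq:excess}
\p(\hat Y\ne Y)-R_B(X,S)=\E\,Q_{\hat Y}\big(\eta_S(X)-\tfrac12\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
(i) Let $\eta=\frac12+f\in\FF$. For a classifier $h$ on pairs,
\[
\E\,Q_{h(\tilde X)}(f(X))=\int\big[\pi_0Q_{h(x,y)}(f(x))+\pi_1Q_{h(x,y)}(f(y))\big]\,d\gamma .
\]
The minimum is $\int\phi(f(x),f(y))\,d\gamma$, attained by $h_f(x,y)=\one_{\pi_0f(x)+\pi_1f(y)>0}$. By \eqref{eq:excess}, this is the loss when $\eta_0=\eta_1=\eta$. For another label, the excess risk of $h_f$ changes by at most $2\E|\eta_S(X)-\eta(X)|$. Optimizing over $\eta$ gives the second claim.

(ii) Let $\nu_s=\LL(\tilde X\mid S=s)$, and let $P_s(z,\cdot)$ be the law of $X$ given $\tilde X=z$ and $S=s$. The measure
\[
\gamma=\int P_0(z,\cdot)\otimes P_1(z,\cdot)\,d(\nu_0\wedge\nu_1)(z)
\]
has the required mass and marginals. If $\eta_0=\eta_1=\frac12+f$, a classifier $h$ has excess risk
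\[
\sum_s\pi_s\iint Q_{h(z)}(f(x))\,P_s(z,dx)\,\nu_s(dz).
\]
Replace both $\nu_s$ by $\nu_0\wedge\nu_1$ and use $\pi_0Q_k(u)+\pi_1Q_k(v)\ge\phi(u,v)$. This bounds the excess risk below by $\int\phi(f(x),f(y))\,d\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $\gamma(dx,dy)=\mu_0(dx)P(x,dy)$ and $q=d\omega/d\mu_1\in[0,1]$. Start a Markov chain with kernel $P$ from the measure $\alpha$. On reaching $x_k$, $k\ge1$, continue with probability $q(x_k)$; otherwise stop and set $n=k$. Call the resulting measure $\Lambda$.

The measures $\alpha_k=\Lambda(x_k\in\cdot\,,\,n>k)$ satisfy $\alpha_0=\alpha$ and $\alpha_{k+1}=q\cdot(\alpha_kP)$. Since $\alpha+q\cdot(\mu_0P)=\mu_0$, induction on the partial sums gives $\bar\alpha:=\sum_k\alpha_k\le\mu_0$. Hence $\int n\,d\Lambda\le1$, and almost every chain is finite. The intermediate points have measure $\bar\alpha-\alpha\le\omega$, and the steps have measure $\bar\alpha(dx)P(x,dy)\le\gamma$. The last point has measure $(1-q)\cdot(\bar\alpha P)\le(1-q)\mu_1=\beta$. Both sides have mass $\delta$, so they are equal.
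\end{proof}

For a $1$-periodic function $g$, let $\psi_g(r)=\int_0^1\phi(g(t),g(t+r))\,dt$. Write $|r|_\Z$ for the distance from $r$ to $\Z$, and let $g_0(t)=|t|_\Z-\frac14$ be the triangular wave. For $z>0$, the set $\{t\in[0,1]:g_0(t)>z,\ g_0(t+r)<-z\}$ has measure $(|r|_\Z-2z)_+$, and so does the set with the signs exchanged. Integrating in $z$ and using $\pi_1\ge\pi_0$, we obtain
\begin{equation}\label{eq:wave}
\psi_{g_0}(r)\ge\pi_0|r|_\Z^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
\emph{Lower bound.} Let $h_N(t)=g_0(Nt+\frac14)/N$ on $[0,1]$ and $h_N=0$ elsewhere. Rescaling and counting whole periods gives
\[
I(h_N)\ge\int_0^N\frac{\lfloor N-r\rfloor}N\,\frac{\psi_{g_0}(r)}{r^2}\,dr .
\]
By Fatou's lemma and \eqref{eq:wave}, $c_\pi\ge\pi_0\int_0^\infty|r|_\Z^2r^{-2}dr$. With $B(r)=|r|_\Z(1-|r|_\Z)$, we have $|r|_\Z^2=B(r)-B(2r)/2$. The last integral is therefore $\lim_{\varepsilon\to0}\int_\varepsilon^{2\varepsilon}B(r)r^{-2}dr=\ln2$.

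\emph{Upper bounds.} A sign change between $s$ and $t>s$ forces $t-s\ge|h(s)|$. So \eqref{eq:phi1} gives $I(h)\le2\pi_0$.

For the other bound, monotone convergence allows us to assume that $\{h\ne0\}$ has finitely many components. Split $[0,1]$ at zeros of $h$ into consecutive intervals $J_i=[y_{i-1},y_i]$, of lengths $\ell_i>0$, on which $h$ is alternately nonnegative and nonpositive. On $J_i$ we have $|h|\le\tau_i:=\operatorname{dist}(\cdot,\partial J_i)$. For $\xi,z>0$, put $q_i=e^{-\xi\ell_i}$ and
\[
u_i=\int_{J_i}\one_{\pi_0\tau_i(s)>z}\,e^{-\xi(y_i-s)}ds,\qquad v_j=\int_{J_j}\one_{\pi_1\tau_j(t)>z}\,e^{-\xi(t-y_{j-1})}dt .
\]
The identities $r^{-2}=\int_0^\infty\xi e^{-\xi r}d\xi$ and $\min(u,v)=\int_0^\infty\one_{u>z}\one_{v>z}\,dz$ give
\begin{equation}\label{eq:laplace}
I(h)\le2\int_0^\infty\!\!\int_0^\infty\Sigma\;\xi\,d\xi\,dz,\qquad \Sigma=\sum_{\substack{i<j\\ j-i\text{ odd}}}u_i\,q_{i+1}\cdots q_{j-1}\,v_j .
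\end{equation}

Split the product according to parity, as $A_{ij}=q_{i+1}q_{i+3}\cdots q_{j-2}$ times $B_{ij}=q_{i+2}q_{i+4}\cdots q_{j-1}$. Both equal $1$ when $j=i+1$. Since $A_{i,j+2}=A_{ij}q_j$ and $B_{i-2,j}=q_iB_{ij}$, the following sums over the admissible indices telescope:
\[
\sum_jA_{ij}^2(1-q_j^2)\le1,\qquad \sum_iB_{ij}^2(1-q_i^2)\le1 .
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:chess}
\begin{split}
\Sigma^2&\le\Big(\sum_{i,j}u_i^2A_{ij}^2\frac{1-q_j^2}{1-q_i^2}\Big)\Big(\sum_{i,j}v_j^2B_{ij}^2\frac{1-q_i^2}{1-q_j^2}\Big)\\
&\le\Big(\sum_i\frac{u_i^2}{1-q_i^2}\Big)\Big(\sum_j\frac{v_j^2}{1-q_j^2}\Big).
\end{split}
\end{equation}

Set $y=(\ell_i/2-z/\pi_0)_+$. Then $u_i=2\xi^{-1}e^{-\xi\ell_i/2}\sinh(\xi y)$, and
\begin{align*}
\int_0^\infty\!\!\int_0^\infty\frac{u_i^2}{1-q_i^2}\,\xi\,d\xi\,dz
&=\pi_0\int_0^\infty\!\!\int_0^{\ell_i/2}\frac{2\sinh^2(\xi y)}{\xi\sinh(\xi\ell_i)}\,dy\,d\xi\\
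&=\frac{\pi_0\ell_i}2\int_0^\infty\Big(\frac1x-\frac1{\sinh x}\Big)\frac{dx}x=\frac{\pi_0\ell_i\ln2}2 .
\end{align*}
The last step is Frullani's formula. Indeed, $1/x-1/\sinh x=H(x)-H(x/2)$ for $H(x)=\coth x-1/x$, which goes from $0$ to $1$ on $(0,\infty)$. The same computation for $v_j$ gives $\pi_1\ell_j\ln2/2$. Insert \eqref{eq:chess} into \eqref{eq:laplace} and apply Cauchy--Schwarz for the measure $\xi\,d\xi\,dz$. As $\sum_i\ell_i=1$, this gives $I(h)\le\sqrt{\pi_0\pi_1}\ln2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:coupling}]
Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:mom}
\int d\Lambda=\delta,\qquad\int\ell\,d\Lambda\le m_1,\qquad\int\sum_id_i^2\,d\Lambda\le m_2 .
\end{equation}
Skipping points cannot lengthen a chain, which proves the first assertion.

Fix a chain. Let $F(t)=f(x_{\rho(t)})$, and let $e(t)=t-t_{\rho(t)}$ on $[0,\ell)$, so that $\int_0^\ell e=\frac12\sum d_i^2$. We bound the bracket in \eqref{eq:rep} for each of the two costs.

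If $F(t)F(t+r)\le0$, then $|F(t)|\le t_{\rho(t+r)}-t_{\rho(t)}$. Times $t\ge\ell$ thus contribute nothing. For $0\le t<\ell$, the condition implies $r\ge|F(t)|-e(t)$, so
\[
\int_a^b|F(t)|\one_{F(t)F(t+r)\le0}\,\frac{dr}{r^2}\le\frac{|F(t)|}{\max\{a,|F(t)|-e(t)\}}\le1+\frac{e(t)}a .
\]
For $t<0$, a nonzero cost requires $t\ge|f(x_0)|-r$. The integral over these $t$ is at most $|f(x_0)|(r-|f(x_0)|)_+\le r^2/4$. Altogether the bracket is at most $\ell+\sum d_i^2/(2a)+b/4$, and \eqref{eq:mom} proves \eqref{eq:one}.

For \eqref{eq:two}, let $G$ interpolate the points $(t_i,f(x_i))$ linearly and be constant on each side of $[0,\ell]$. It is $1$-Lipschitz, and $\int_\R|F-G|\le\frac12\sum d_i^2$. By \eqref{eq:phi2}, replacing $F$ by $G$ changes the bracket by at most $\sum d_i^2/a$.

If $r\le b$ and $\phi(G(t),G(t+r))\ne0$, then $t$ and $t+r$ lie in $[-b,\ell+b]$, and both values of $G$ lie in $[-b,b]$. On that time interval, clip $G$ to $[-b,b]$. Extend the result to a $1$-Lipschitz function $\tilde G$ vanishing outside $[-2b,\ell+2b]$. The bracket for $G$ is at most $I(\tilde G)$, which is at most $c_\pi(\ell+4b)$ by scaling. Now apply \eqref{eq:mom}.
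\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:plug}]
If $\mu_s=\nu$, leave group $s$ unchanged. Otherwise, apply the construction to a $W_2$-optimal coupling of $(\mu_s,\nu)$, with $a=W_2(\mu_s,\nu)$ and $b=2a/d_{TV}(\mu_s,\nu)$. Given $S=s$, let $(X,\tilde X)$ follow the resulting multiscale coupling. Then $\tilde X$ has law $\nu$ in each group.

Here $m_1\le a$ and $m_2=a^2$, so the numerator in \eqref{eq:one} is at most $2a$. Also $|f(x)|\one_{f(x)f(y)\le0}\le K\|x-y\|$ for $K$-Lipschitz $f$. Theorem~\ref{theo:coupling} therefore gives, for every such $f$,
\[
\E\big[|f(X)|\one_{f(X)f(\tilde X)\le0}\mid S=s\big]\le KW_2(\mu_s,\nu)\,\vartheta(d_{TV}(\mu_s,\nu)).
\]
For $k=\one_{v>0}$ we have $Q_k(u)\le2|u|\one_{uv\le0}$. Taking $f=\eta_s-\frac12$ in \eqref{eq:excess} bounds $\Epl$ as stated. The special case uses $\pi_0W\le V$. To bound $\EE$, apply the same estimate to the classifier $\one_{\eta(\tilde X)>1/2}$, with $\eta\in\FF$, and add $2\E|\eta_S(X)-\eta(X)|$ as in Lemma~\ref{lem:red}.
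\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
By Lemma~\ref{lem:red}, it suffices to bound $\Phi(\gamma_{a,b})$. We have $m_1\le W$, $m_2=W^2$ and $\ln(b/a)=L-2\ln L>0$. Theorem~\ref{theo:coupling} and \eqref{eq:phi1} give $\Phi(\gamma_{a,b})\le2\pi_0\pi_1KW\le KV$, and also
\begin{equation}\label{eq:both}
\Phi(\gamma_{a,b})\le\frac{KW}{L-2\ln L}\min\Big\{c_\pi\Big(1+\frac4L\Big)+\frac1L,\ 2\pi_0\Big(1+\frac3{4L}\Big)\Big\}.
\end{equation}
Put $c^*=\sqrt{\pi_0\pi_1}\ln2$, so that $c_\pi\le c^*$. If $\pi_0\ge1/10$, then $c^*\ge1/5$. If $\pi_0\le1/10$, then $2\pi_0\le\frac23\sqrt{\pi_0\pi_1}\le c^*$. In both cases the minimum is at most $c^*(1+9/L)$. Since $c^*W/L=V/\log_2(1/\delta)$, this proves \eqref{eq:main}.
\end{proof}

The lower bounds all rest on one lemma.

\begin{lem}\label{lem:lower}
Let $\gamma$ be a measure of mass at most $1$, and let $u:\R^d\to[0,R]$ be $1$-Lipschitz. Put $D=u(y)-u(x)$ and suppose that $\int D\,d\gamma\ge w>0$. Then
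\begin{equation}\label{eq:low1}
\Phi(\gamma)\ge\pi_0\min\Big\{\frac w{96R},\ \frac{Kw}{36\ln(8R/w)}\Big\}.
\end{equation}
Moreover, for each $0<c<c_\pi$ there is $w_0=w_0(c,\pi_0,K,R)>0$ such that
\begin{equation}\label{eq:low2}
\Phi(\gamma)\ge\frac{cKw}{\ln(1/w)}\qquad\text{if }w\le w_0 .
\end{equation}
\end{lem}

\begin{proof}
Write $\Phi=\Phi(\gamma)$. Let $g$ be $1$-periodic and $1$-Lipschitz, and let $p>0$ satisfy $Kp\|g\|_\infty\le\frac12$. Each function $f=Kp\,g(t+u/p)$ is admissible in $\Phi$. Averaging over $t\in[0,1]$ gives
\begin{equation}\label{eq:test}
\Phi\ge Kp\int\psi_g(D/p)\,d\gamma .
\end{equation}
This step does not require $u$ to be bounded.

We first control long jumps. Let $0<\zeta\le1/K$, take $g=g_0$, and average \eqref{eq:test} with $1/p$ uniform on $[1/\zeta,2/\zeta]$. If $D\ge\zeta$, then $D/p$ is uniform on an interval of length at least $1$, where the mean of $|\cdot|_\Z^2$ is at least $1/24$. Since $p\ge\zeta/2$, \eqref{eq:wave} yields
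\begin{equation}\label{eq:long}
\gamma(D\ge\zeta)\le\frac{48\,\Phi}{\pi_0K\zeta}.
\end{equation}

If $\int_{D>1/K}D\,d\gamma\ge w/2$, then $D\le R$ and \eqref{eq:long} give $\Phi\ge\pi_0w/(96R)$. Otherwise, with $\zeta=\min\{R,1/K\}$, we have $\int_{w/4\le D\le\zeta}D\,d\gamma\ge w/4$. Integrate \eqref{eq:test} for $g_0$ against $dp/p$ on $[w/4,2\zeta]$. For $w/4\le D\le\zeta$, this range contains $[D,2D]$, and
\[
\int_D^{2D}|D/p|_\Z^2\,dp=\Big(\frac32-2\ln2\Big)D\ge\frac D9 .
\]
Hence $\Phi\ln(8\zeta/w)\ge\pi_0Kw/36$, which proves \eqref{eq:low1}.

For \eqref{eq:low2}, let $g$ be the periodic extension of a function $h$ admissible in the definition of $c_\pi$. Then $\|g\|_\infty\le\frac12$ and $\int_0^1\psi_g(r)r^{-2}dr\ge I(h)$. We can thus choose $h$ and $\varepsilon\in(0,1)$ such that $c'=\int_\varepsilon^1\psi_g(r)r^{-2}dr$ satisfies $(1-\varepsilon)c'>c$.

Assume $w<1/K$ and integrate \eqref{eq:test} against $dp/p$ on $[\varepsilon w,1/K]$. For $\varepsilon w\le D\le\varepsilon/K$, this range contains $[D,D/\varepsilon]$, and $\int_D^{D/\varepsilon}\psi_g(D/p)\,dp=c'D$. Using \eqref{eq:long} with $\zeta=\varepsilon/K$, we get
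\[
\Phi\ln\frac1{K\varepsilon w}\ge c'K\int_{\varepsilon w\le D\le\varepsilon/K}D\,d\gamma\ge c'K\Big((1-\varepsilon)w-\frac{48R\,\Phi}{\pi_0\varepsilon}\Big).
\]
So $\Phi\,(\ln(1/w)+C)\ge(1-\varepsilon)c'Kw$, with $C$ depending only on $c,\pi_0,K,R$. This gives \eqref{eq:low2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:order}]
The upper bound follows from \eqref{eq:linear} and Theorem~\ref{theo:plug}. For the lower bound, take the uniform laws on $[0,W/\delta]$ and $[W,W+W/\delta]$, placed on the first coordinate axis. They are at the prescribed distances. Let $u$ be the first coordinate clipped to $[0,R]$, with $R=2W/\delta$. Every coupling has $\int D\,d\gamma=W$. Apply Lemma~\ref{lem:red} and \eqref{eq:low1}, and note that $\ln(16/\delta)\le4\ln(2/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:exact}]
\emph{Case} \textbf{(A)}. Here $W_1=W=\|\theta\|$, and bounded variation gives $\delta=O(\|\theta\|)$. Let $u(x)$ be $R/2+\langle x,\theta\rangle/\|\theta\|$ clipped to $[0,R]$. For every coupling,
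\[
R\delta\ge\int D\,d\gamma=\int[u(x+\theta)-u(x)]\,d\mu_0\ge\|\theta\|\,\mu_0\big(\|x\|\le R/2-\|\theta\|\big).
\]
In particular, $\ln(1/\delta)\sim\ln(1/\|\theta\|)$. Applying \eqref{eq:low2}, and then letting $R\to\infty$ and $c\uparrow c_\pi$, proves the lower bound. The upper bound follows from \eqref{eq:both}.

The barycenter repair releases $x+\pi_1\theta$, which is in bijection with the pair $(x,x+\theta)$. Its worst-case loss is therefore $\Phi(\gamma)$ for the translation coupling $\gamma$. Use \eqref{eq:test} with $u(x)=\langle x,\theta\rangle/\|\theta\|$, $g=g_0$ and $p=2\|\theta\|\le2/K$. By \eqref{eq:wave}, $\Phi(\gamma)\ge\pi_0K\|\theta\|/2$.

\emph{Case} \textbf{(B)}. Let $R$ be the diameter of $\Omega$, so that $\kappa\delta\le W_1\le R\delta$. Kantorovich--Rubinstein duality provides a $1$-Lipschitz $u$ with values in $[0,R]$ and $\int u\,d(\mu_1-\mu_0)=W_1$. Then \eqref{eq:low2} gives the lower bound.

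For the upper bound, we build a coupling of two nearby laws that has short steps. By the same duality, $\alpha$ and $\beta$ have a coupling $\chi$ of cost $W_1$. Put $L=\ln(1/\delta)$, $\varepsilon=L^{-2}$ and $n=\lfloor\kappa\varepsilon^d/\delta\rfloor$. For $(x,y)$ distributed according to $\chi$ and an independent uniform point $U$ of $\Omega$, define
\[
z_i=(1-\varepsilon)\Big(x+\frac in(y-x)\Big)+\varepsilon U\in\Omega,\qquad 0\le i\le n .
\]
The image measure $\sigma_i$ of $z_i$ has mass $\delta$ and is at most $\delta\varepsilon^{-d}$ times the uniform law. Hence $\sum_{0<i<n}\sigma_i\le\omega$.

Sum the image measures of $(z_{i-1},z_i)$ over $i$, and leave the rest of $\omega$ in place. This couples $\mu_0'=\omega+\sigma_0$ and $\mu_1'=\omega+\sigma_n$, with $m_1\le W_1$, $m_2\le RW_1/n$ and $d_{TV}(\mu_0',\mu_1')\le\delta$. Take $a=LR/n$ and $b=W_1/(L\delta)$, so that $\ln(b/a)=L-O(\ln L)$. By \eqref{eq:two}, or trivially if $\mu_0'=\mu_1'$,
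\[
\MM(\mu_0',\mu_1')\le(c_\pi+o(1))KW_1/L .
\]
Finally, $W_1(\mu_s,\mu_s')\le\varepsilon R\delta$. Gluing couplings and using \eqref{eq:phi2}, we find
\[
\MM(\mu_0,\mu_1)\le\MM(\mu_0',\mu_1')+2K\varepsilon R\delta .
\]
The last term is $O(W_1/L^2)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:partial}]
The law of $\tilde X_\lambda$ given $S=s$ is $\lambda\gamma_{a,b}+(1-\lambda)(\mathrm{Id},\mathrm{Id})_\sharp\mu_s$, which gives the stated distance. The classifier $h_f$ from the proof of Lemma~\ref{lem:red} satisfies $Q_{h_f(x,x)}(f(x))=0$. That proof therefore gives $\EE(\tilde X_\lambda)\le\Delta+\lambda\Phi(\gamma_{a,b})$, and $\Phi(\gamma_{a,b})$ was bounded in the proof of Theorem~\ref{theo:sharp}.

For the converse, take $\gamma$ from Lemma~\ref{lem:red}(ii), and let $u(x)$ be $x$ clipped to $[0,2]$. The marginals of $\gamma$ fall short of $\mu_0$ and $\mu_1$ by a mass of at most $(1-\lambda)\delta$, on which $0\le u\le1+\delta$. Thus
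\[
\int D\,d\gamma\ge\delta-(1+\delta)(1-\lambda)\delta\ge(\lambda-\delta)\delta .
\]
The claim follows from \eqref{eq:low2}, with $c_\pi=\frac12\ln2$ and $V=\delta/2$.
\end{proof}

\end{document}
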